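\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{question}{Open Question}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cube}{^{\otimes 3}}

\title{Greedy Deflation of Symmetric 3-Way Tensors\\ Simulates Every Monotone Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Successive rank-one approximation is well understood for tensors that are nearly orthogonally decomposable. We show that on general symmetric 3-way tensors it is universal. Take any finite run of matching pursuit with nonincreasing weights, in any dictionary, whose target is a finite combination of atoms. In sufficiently high dimension, exact greedy deflation of a symmetric tensor reproduces this run to any prescribed accuracy, with every step repeated the same large number of times. No ties occur, and the selected vectors are pairwise nearly orthogonal. As a consequence, in the worst case over all dimensions, reaching relative error $\eps$ takes $r\,\eps^{-1/\alpha+o(1)}$ iterations. Here $r$ is the squared ratio of the nuclear norm to the Frobenius norm, and $1/\alpha\approx5.47$. For matrices, $r\,\eps^{-2}$ iterations suffice.
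\end{abstract}

\noindent\textbf{Key words.} tensor decomposition, rank-one approximation, deflation, matching pursuit, nuclear norm

\noindent\textbf{AMS subject classifications.} 15A69, 41A25, 41A65, 05B07

\section{Introduction}
A symmetric 3-way tensor $\mc T\in\bigotimes^3\R^n$ can always be written as a finite sum
\begin{equation}\label{eq:dec}
\mc T=\sum_i\lambda_i\bm v_i\cube,\qquad \lambda_i\ge0,\quad\|\bm v_i\|=1 .
\end{equation}
The least possible value of $\sum_i\lambda_i$ is the \emph{nuclear norm} $\|\mc T\|_*$. If the $\bm v_i$ can be taken orthonormal, then $\mc T$ is \emph{symmetrically orthogonally decomposable (SOD)}. The terms of an SOD tensor can be found greedily \cite{ZG}, and Mu, Hsu and Goldfarb \cite{MHG15,MHG17} showed that this is robust to small perturbations. The main obstacle in their analysis is that each subtracted term leaves an error in the residual, and these errors may accumulate. This paper determines how much damage such accumulation can do when the input is an arbitrary symmetric tensor. We do so by comparing two procedures.

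\paragraph{Residual deflation}
The first procedure repeatedly subtracts a best rank-one approximation. It is called \emph{Successive Rank-One Approximation with Residual Deflation (SROAwRD)} in \cite{MHG17}, and is stated in Algorithm~\ref{alg}. Since a general tensor needs more than $n$ terms, we do not stop after $n$ iterations.

\begin{algorithm}[ht]
\caption{SROAwRD for 3-way tensors}\label{alg}
\begin{algorithmic}[1]
\renewcommand\algorithmicrequire{\textbf{input}}
\REQUIRE a symmetric tensor $\mc T_0=\mc T\in\bigotimes^3\R^n$.
\FOR{$k=1,2,\dots$}
\STATE $(\hat\lambda_k,\hat{\bm v}_k)\in\arg\min_{\lambda\ge0,\,\|\bm v\|=1}\|\mc T_{k-1}-\lambda\bm v\cube\|_F$.
\STATE $\mc T_k\gets\mc T_{k-1}-\hat\lambda_k\hat{\bm v}_k\cube$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Matching pursuit}
A \emph{dictionary} is a set $\mathbb D=-\mathbb D$ of unit vectors, called atoms, in a real Hilbert space. Starting from $f_0=f$, matching pursuit \cite{MZ} chooses $d_j\in\mathbb D$ and sets
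\[
\lambda_j=\ip{f_{j-1}}{d_j}=\sup_{d\in\mathbb D}\ip{f_{j-1}}{d},\qquad f_j=f_{j-1}-\lambda_jd_j .
\]
We call a run of length $m$ \emph{monotone} if $\lambda_1\ge\dots\ge\lambda_m>0$ and $\sup_d\ip{f_m}{d}\le\lambda_m$.

Algorithm~\ref{alg} is matching pursuit in the dictionary $\{\bm v\cube:\|\bm v\|=1\}$. This dictionary is a smooth manifold with a transitive symmetry group, and its matrix analogue yields optimal approximations. One might therefore expect it to behave much better than an arbitrary dictionary. To compare tensors of different sizes, we count iterations in multiples of
\[
r(\mc T):=\|\mc T\|_*^2/\|\mc T\|_F^2 .
\]
For an SOD tensor with equal weights, $r(\mc T)$ is the number of terms.

\begin{problem}\label{prob}
Which runs of matching pursuit can be realized by SROAwRD? How many multiples of $r(\mc T)$ iterations are needed, uniformly in the dimension, to achieve $\|\mc T_k\|_F\le\eps\|\mc T\|_F$?
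\end{problem}

Our main result, Theorem~\ref{thm:main}, says that every monotone run whose target is a finite combination of atoms can be realized. The realization holds to arbitrary accuracy, in high dimension, with each step repeated the same number of times. Combined with the worst-case dictionary of Klusowski and Siegel \cite{KS}, this determines the exponent in the second question: the answer is $\eps^{-1/\alpha+o(1)}$ with $1/\alpha\approx5.47$ (Theorem~\ref{thm:rate}).

\paragraph{Organization}
Section~2 fixes notation, and Section~3 reviews earlier results. Section~4 states and proves the main theorems, and Section~5 lists open questions. The appendix proves the upper bound needed for Theorem~\ref{thm:rate}.

\section{Notation}
\paragraph{Multilinear map}
Tensors are real, symmetric and 3-way unless stated otherwise. We view $\mc A$ as a trilinear form and abbreviate $\mc A(\bm x):=\mc A(\bm x,\bm x,\bm x)$. This cubic form determines $\mc A$, and its gradient is $3\mc A(\bm x,\bm x,\cdot)$. A tensor on a subspace is extended to the whole space by orthogonal projection. For $\bm x\in\R^X$ and $B\subset X$, the vector $\bm x_B$ agrees with $\bm x$ on $B$ and vanishes elsewhere. We write $[N]=\{1,\dots,N\}$.

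\paragraph{Tensor norms}
The operator norm is $\|\mc A\|=\max_{\|\bm x\|=1}\mc A(\bm x)$. By a theorem of Banach \cite{Ban}, it is also the maximum of $\mc A(\bm x,\bm y,\bm z)$ over three unit vectors. The nuclear norm is its dual. Hence $\|\mc A\|_F^2\le\|\mc A\|\,\|\mc A\|_*$, and the symmetrization of $\bm x\otimes\bm y\otimes\bm z$ has nuclear norm at most $\|\bm x\|\|\bm y\|\|\bm z\|$.

\paragraph{Rank-one approximation}
A \emph{maximizer} of $\mc A\neq0$ is a unit vector $\bm v$ with $\mc A(\bm v)=\|\mc A\|$. The best rank-one approximations of $\mc A$ are the tensors $\|\mc A\|\bm v\cube$ with $\bm v$ a maximizer. In particular,
\begin{equation}\label{eq:energy}
\|\mc T_k\|_F^2=\|\mc T_{k-1}\|_F^2-\hat\lambda_k^2,\qquad\text{and likewise}\qquad\|f_j\|^2=\|f_{j-1}\|^2-\lambda_j^2 .
\end{equation}

\section{Review on greedy approximation}
Zhang and Golub \cite{ZG} proved that greedy deflation returns the terms of an SOD tensor exactly, in decreasing order of weight. It follows that $\|\mc T_k\|_F^2\le\|\mc T\|_*^2/(k+1)$, so $r(\mc T)\eps^{-2}$ iterations suffice. The same holds for matrices.

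For perturbed SOD tensors of order $p$, the analysis of SROAwRD in \cite{MHG15} allows noise of operator norm $c\lambda_{\min}n^{-1/(p-1)}$. In \cite{MHG17}, building on \cite{Kol}, subtraction is replaced by the constraints $|\ip{\bm v}{\hat{\bm v}_i}|\le\theta$, and the admissible noise becomes independent of $n$. Dimension-free bounds that do not refer to an algorithm appear in \cite{AY}. Far from the SOD tensors, a single subtraction can increase the rank \cite{SC}, and convergence rates have been obtained from the theory of general dictionaries; see, e.g., \cite{LLM}.

In that theory, $f$ is taken in the closed convex hull of $\mathbb D$. Refitting all coefficients at every step then gives error at most $j^{-1/2}$ \cite{DT}. For matching pursuit itself, the exponent $1/6$ of \cite{DT} was improved to $11/62$ in \cite{KT}, and by Sil'nichenko \cite{Sil} to
\begin{equation}\label{eq:alpha}
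\alpha=\frac{\gamma}{2(2+\gamma)}=0.182\ldots,\quad\text{where $\gamma\approx1.152$ solves}\quad(1+\gamma)^{\frac1{2+\gamma}}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma .
\end{equation}
Improving on Livshits \cite{Liv}, Klusowski and Siegel showed that this exponent is sharp. We need the following explicit form of their result.

\begin{theorem}[{\cite[Theorem 1 and Section 2.1]{KS}}]\label{thm:KS}
For every $\alpha'>\alpha$ sufficiently close to $\alpha$, there are a dictionary in $\ell^2$, a vector $f$ in the span of two atoms, and an integer $j_0\ge1$ such that matching pursuit started at $f$ satisfies $\|f_j\|=(j+j_0)^{-\alpha'}$ for all $j\ge0$.
\end{theorem}

By \eqref{eq:energy} and convexity, every initial segment of this run is monotone.

Upper bounds that involve both norms of the target are studied in \cite{Tem}. The next one is a version of Sil'nichenko's estimate. We prove it in the appendix for completeness.

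\begin{proposition}\label{prop:upper}
For every $g\in(0,\gamma)$ there is a constant $C_g$ such that, in any dimension and for any run of Algorithm~\ref{alg}, $\|\mc T_k\|_F>\eps\|\mc T\|_F$ implies $k\le C_g\,r(\mc T)\,\eps^{-(2+4/g)}$.
\end{proposition}

The dictionary of Theorem~\ref{thm:KS} is built for the purpose, one atom per step. For tensors the dictionary is fixed, and only the input can be chosen. One sign that this leaves a lot of freedom is the recent preprint \cite{Cot}. It embeds $\ell_\infty^n$ into the nuclear norm on general 3-way tensors, answering a question recorded in \cite{BNR}. An embedding of norms, however, does not determine which terms a greedy algorithm selects. In the next section we control the operator, Frobenius and nuclear norms together, along with the exact maximizer of every intermediate residual.

\section{Universality of SROAwRD}
Here is the main result.

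\begin{theorem}\label{thm:main}
Let $f$ be a finite linear combination of atoms of a dictionary, and let $b$ be the sum of the absolute values of its coefficients. Consider a monotone run of matching pursuit on $f$, with weights $\lambda_1,\dots,\lambda_m$. For every $\eta>0$ there are positive integers $n,N$ and a symmetric tensor $\mc T\in\bigotimes^3\R^n$ with the following properties.
\begin{enumerate}
\item[(i)] $\big|\,\|\mc T\|_F^2/N-\|f\|^2\big|\le\eta$ and $\|\mc T\|_*/N\le b+\eta$.
\item[(ii)] In each of the first $mN$ iterations of Algorithm~\ref{alg} the best rank-one approximation is unique, and $|\hat\lambda_k-\lambda_j|\le\eta$ whenever $(j-1)N<k\le jN$.
\item[(iii)] $|\ip{\hat{\bm v}_k}{\hat{\bm v}_l}|\le\eta$ for all $k<l\le mN$.
\end{enumerate}
\end{theorem}

By \eqref{eq:energy}, the errors are reproduced too: $\|\mc T_{jN}\|_F^2/N$ tends to $\|f_j\|^2$ as $\eta\to0$. This answers the second part of Problem~\ref{prob}.

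\begin{theorem}\label{thm:rate}
Let $\Phi(\eps)$ be the supremum of $k/r(\mc T)$ over all dimensions $n$, all nonzero symmetric $\mc T\in\bigotimes^3\R^n$, all runs of Algorithm~\ref{alg}, and all $k$ with $\|\mc T_k\|_F>\eps\|\mc T\|_F$. Then, with $\alpha$ as in \eqref{eq:alpha},
\[
\Phi(\eps)=\eps^{-1/\alpha+o(1)}\qquad(\eps\to0).
\]
\end{theorem}

We make three remarks. First, by (ii), the slow convergence comes neither from tie-breaking nor from an inexact solver. Second, by (iii), it is not cured by adding the near-orthogonality constraints of \cite{MHG17} to line~2 of Algorithm~\ref{alg}. For any fixed $\theta>0$, they are inactive once $\eta<\theta$. Third, Theorem~\ref{thm:rate} also holds for unsymmetric rank-one deflation of general tensors of any order $p\ge3$, with the unsymmetric nuclear norm. Indeed, by Banach's theorem our runs give valid runs of that algorithm on $\mc T\otimes\bm e_1^{\otimes(p-3)}$, whose nuclear norm is at most $\|\mc T\|_*$, and the appendix applies unchanged.

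The proof has four parts. Subsection~\ref{sec:signs} replaces the atoms by $\pm1$-valued random variables. Subsection~\ref{sec:system} builds a sparse system of triples that splits into dense blocks in many different ways. Subsection~\ref{sec:approx} uses one splitting for each atom and obtains an approximately greedy run. Subsection~\ref{sec:exact} perturbs the tensor so that the run becomes exactly greedy. The parts are assembled in subsection~\ref{sec:proof}.

\subsection{Reduction to sign variables}\label{sec:signs}
A \emph{sign correlation matrix} is a matrix $G=\mathbb E\,\bm\sigma\bm\sigma^\top$, where $\bm\sigma$ is a random vector in $\{\pm1\}^K$ with the same law as $-\bm\sigma$.

\begin{lemma}\label{lem:signs}
In the setting of Theorem~\ref{thm:main}, there are integers $q\ge1$ and $K\ge mq$, a $K\times K$ sign correlation matrix $G$, a vector $\bm c_0\in\R^K$, and numbers $\mu_1,\dots,\mu_{mq}>0$ such that the vectors $\bm c_t:=\bm c_{t-1}-\mu_t\bm e_t$ satisfy
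\begin{equation}\label{eq:signrun}
(G\bm c_{t-1})_t=\mu_t,\qquad\|G\bm c_{t-1}\|_\infty\le\mu_t,\qquad\|G\bm c_t\|_\infty\le\mu_t\qquad(t\in[mq]).
\end{equation}
Moreover, $|\bm c_0^\top G\bm c_0/q-\|f\|^2|\le\eta$, $\|\bm c_0\|_1/q\le b+\eta$, and $|\mu_t-\lambda_j|\le\eta$ for $(j-1)q<t\le jq$.
\end{lemma}

\begin{proof}
We first remove all ties. Adjoin new orthonormal vectors $z_1,\dots,z_m$ to the Hilbert space. Take $\zeta_1>\dots>\zeta_m>0$, with $\zeta_1$ small and each later one sufficiently small in terms of its predecessors. Put
\[
d_j'=\sqrt{1-\zeta_j^2}\,d_j+\zeta_jz_j,\qquad\lambda_j'=\frac{\lambda_j}{\sqrt{1-\zeta_j^2}},\qquad f_j'=f_j+\sum_{l>j}\lambda_l'\zeta_lz_l .
\]
Then $f_j'=f_{j-1}'-\lambda_j'd_j'$ and $\ip{f_{j-1}'}{d_j'}=\lambda_j'$. Form a list consisting of $d_1',\dots,d_m'$, then $z_1,\dots,z_m$, then the atoms in the expansion of $f$. The vector $f_0'$ is a combination of the list, with coefficients of $\ell_1$ norm close to $b$.

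Every member of the list other than $d_j'$ has an inner product with $f_{j-1}'$ of absolute value at most $\lambda_j+\sum_{l>j}\lambda_l'\zeta_l^2<\lambda_j'$. By monotonicity, every member has an inner product with $f_j'$ of absolute value less than $\lambda_j'$. These are finitely many strict inequalities, and they depend only on the coefficients of $f_0'$ and the Gram matrix of the list. They therefore persist when the Gram matrix is replaced by a nearby matrix $G'$ with unit diagonal. Here each $\lambda_j'$ is recomputed as the inner product of the current residual with the $j$-th member.

Let $(g_a)$ be a centered Gaussian vector whose covariance is the Gram matrix. Let $Y_a$ be the nondecreasing function of $g_a$ that is distributed as a sum of $q$ independent signs. By the central limit theorem and equality of second moments, $Y_a/\sqrt q\to g_a$ in $L^2$. So $G'_{aa'}:=\mathbb E\,Y_aY_{a'}/q$ is an admissible choice for large $q$.

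Given the Gaussian vector, choose $(\sigma_{a,1},\dots,\sigma_{a,q})$ uniformly among the sign vectors with sum $Y_a$, independently for each $a$. The joint law is symmetric, and
\[
\mathbb E\,\sigma_{a,i}\sigma_{a,i'}=\delta_{ii'},\qquad\mathbb E\,\sigma_{a,i}\sigma_{a',i'}=G'_{aa'}/q\quad(a\ne a').
\]
Give each $\sigma_{a,i}$ the coefficient that member $a$ has in $f_0'$. This defines $\bm c_0$. In stage $j$, subtract $\lambda_j'$ from the coefficients of $\sigma_{j,1},\dots,\sigma_{j,q}$ in turn. During this stage, the correlation of the residual with $\sigma_{j,i}$ is $\lambda_j'$ before its turn and $0$ afterwards. Its correlation with $\sigma_{a,i}$, for $a\neq j$, moves linearly between the values for member $a$ before and after step $j$ of the $G'$-run. This gives \eqref{eq:signrun}. The remaining claims hold when $\zeta_1$ is small and $q$ is large.
\end{proof}

\subsection{A triple system with many block decompositions}\label{sec:system}
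Let $Q=2^s$ with $s\ge2$, and let $P=\F_2^s\setminus\{0\}$. A \emph{line} in a vector space over $\F_2$ is a set $\{a,b,a+b\}$ of three distinct nonzero vectors. A \emph{block} in a finite set $X$ is an injective map $B:P\to X$. We also write $B$ for its image, and we call the images of lines the \emph{triples of $B$}.

Let $\phi$ be a real function on a family of three-element subsets of $X$. We write $[\phi]$ for the tensor on $\R^X$ with entry $\phi(\tau)/\sqrt Q$ at each of the six orderings of each $\tau$ in the family, and zero elsewhere. The indicator of the triples of $B$ is $1_B$.

\begin{lemma}\label{lem:color}
Fix $M$. There are colorings $\nu$ of the lines of $P$ by $\Z_M$ such that, as tensors on $\R^P$, $\max_{u\in\Z_M}\|[1_{\nu=u}-1/M]\|\to0$ as $Q\to\infty$.
\end{lemma}

\begin{proof}
Color the lines independently and uniformly, and let $\psi=1_{\nu=u}-1/M$. We always have $|[\psi](\bm x,\bm y,\bm z)|\le Q^{-1/2}\|\bm x\|_1\|\bm y\|\|\bm z\|$. So $\|[\psi]\|\le1$, and deleting the coordinates of a unit vector $\bm x$ that exceed $Q^{-1/4}$ in absolute value changes $[\psi](\bm x)$ by at most $3Q^{-1/4}$. If $\|\bm x\|\le1$ and $\|\bm x\|_\infty\le Q^{-1/4}$, Hoeffding's inequality gives $\Pr(|[\psi](\bm x)|>Q^{-1/8})\le2\exp(-Q^{5/4}/3)$. These vectors have a $Q^{-1/8}$-net of size $\exp(O(Q\log Q))$, and a union bound completes the proof.
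\end{proof}

In the next lemma, points carry \emph{labels}, which are nonzero vectors in $\F_2^{Ks}$. We write $\bm x^a$ for the restriction of $\bm x\in\R^X$ to the points with label $a$. The proof uses a parity construction of the kind found in \cite{CFI}. Covers that remove short cycles from hypergraphs are studied in \cite{Ott}.

\begin{lemma}\label{lem:system}
Let $\Omega$ be a finite set with $K$ partitions, all of whose parts have size $M$. Let $\nu$ color the lines of $P$ by $\Z_M$. Then there are a finite labeled set $X$, a nonempty family $\mathfrak T$ of triples colored by $\Omega$, and $K$ classes of blocks, with the following properties.
\begin{enumerate}
\item[(P1)] For each class, the sets of triples of its blocks partition $\mathfrak T$. The labels of each triple form a line.
\item[(P2)] Each block of class $t$ has a part $C$ of the $t$-th partition, and a bijection $\Z_M\to C$ that carries $\nu$ to the coloring of its triples.
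\item[(P3)] Two distinct points lie in at most one triple. Two distinct blocks share at most three points, and at most one if they have the same class.
\item[(P4)] For each line $\{a,b,c\}$ of labels, and all nonnegative $\bm x,\bm y,\bm z$,
\[
\sqrt Q\,[1_{\mathfrak T}](\bm x^a,\bm y^b,\bm z^c)\le\|\bm x^a\|\|\bm y^b\|\|\bm z^c\| .
\]
\item[(P5)] Call $w\notin\{v,v'\}$ a \emph{hinge} of $(v,v')$ if there are triples through $w,v$ and through $w,v'$ with different lines of labels. Then either $(v,v')$ has at most three hinges, or each of its hinges lies in a block together with $v$ and $v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A base graph.} Fix a bijection $\beta_C:\Z_M\to C$ for each part $C$. A \emph{type of class $t$} consists of a part $C$ of the $t$-th partition, a shift $u\in\Z_M$, and an injective linear map $\iota:\F_2^s\to\F_2^{Ks}$. Its \emph{label set} is $\iota(P)$. A \emph{flag} is a type together with a line $h\subset P$. The flag has color $\beta_C(\nu(h)+u)$ and label line $\iota(h)$.

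A \emph{triple node} is a $K$-tuple of flags, one from each class, that have the same color and the same label line $\ell$, and whose label sets pairwise intersect exactly in $\ell$. Every flag belongs to the same number $R>0$ of triple nodes. To see this, complete a given flag by first choosing the lines $h$ of the other $K-1$ flags freely. The color then determines their parts and shifts. The number of choices for their maps $\iota$ is positive, and it is constant by symmetry under linear automorphisms of $\F_2^s$ and $\F_2^{Ks}$.

Create $R$ \emph{block nodes} for each type. For each flag, join the $R$ block nodes of its type to the $R$ triple nodes containing it by a perfect matching. In the resulting bipartite graph, a triple node has one neighbor of each class, and a block node has one neighbor for each line of $P$.

Let $E_\ell$ be the set of edges at triple nodes with label line $\ell$, and let $E_a=\bigcup_{\ell\ni a}E_\ell$. For $a\ne b$ we have $E_a\cap E_b=E_{\{a,b,a+b\}}$. We add edge sets and node sets modulo 2, and write $\partial F$ for the set of nodes of odd degree in an edge set $F$. We will use the following fact.
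\begin{quote}
$(*)$ If $\ell\neq\ell'$, $F\subset E_\ell\cup E_{\ell'}$, and $\partial F$ contains no block node, then $F$ is a union of node-disjoint paths of length two. Each of them joins a triple node with label line $\ell$ to one with label line $\ell'$.
\end{quote}
Indeed, a block node has at most one edge in $E_\ell$ and at most one in $E_{\ell'}$, so $F$ is a union of such paths. Two of them cannot share a triple node, since the label sets of two neighbors of that node cannot both contain $\ell\cup\ell'$.

\emph{The system.} Fix a node $\mathsf o$. A \emph{state} is a pair $(\mathsf x,F)$ of a node and an edge set with $\partial F=\mathsf x+\mathsf o$. To a state $(\mathsf t,F)$ at a triple node with label line $\ell$, we attach the triple
\[
\{(a,\,F\setminus E_a):a\in\ell\},
\]
and give it the color of $\mathsf t$. Let $\mathfrak T$ be the family of these triples and $X$ their union. The point $(a,F\setminus E_a)$ has label $a$. To a state $(\mathsf b,F)$ at a block node with map $\iota$, we attach the block $z\mapsto(\iota(z),F\setminus E_{\iota(z)})$.

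An edge $e=\mathsf{bt}$ lies in $E_a$ for all three labels $a$ of $\mathsf t$. Hence the triples of the block $(\mathsf b,F)$ are those of the states $(\mathsf t,F+e)$, where $e=\mathsf{bt}$ runs over the edges at $\mathsf b$.

\emph{Properties (P1)--(P3).} A state $(\mathsf t,F)$ with label line $\ell$ is determined by $\ell$ and $F\setminus E_\ell$. This is because a nonempty subset of $E_\ell$ has a block node in its boundary, and $F$ determines $\mathsf t$. Any two points of a triple reveal $\ell$ and $F\setminus E_\ell$, so they determine its state. This gives (P1), (P2) and the first claim of (P3). Two distinct blocks with two common points therefore share a triple $(\mathsf t,F)$, and they lie over different neighbors of $\mathsf t$. So their classes differ, and they have only three labels in common.

\emph{Property (P4).} Let $\ell=\{a,b,c\}$. Split $F\setminus E_\ell$ into its parts $F_a,F_b,F_c$ in $E_a,E_b,E_c$, and the rest $F_0$. These four sets determine the triple. Its points are given by $(F_b,F_c,F_0)$, $(F_c,F_a,F_0)$ and $(F_a,F_b,F_0)$. For fixed $F_0$, the sum in (P4) is thus at most the trace of a product of three nonnegative matrices, and so at most the product of their Frobenius norms. Summing over $F_0$ by Cauchy--Schwarz gives (P4).

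\emph{Property (P5).} Let $v,v'$ have labels $b,b'$. Consider a hinge with label $a$, whose two triples are $(\mathsf t,F)\ni v$ and $(\mathsf t',F')\ni v'$, with label lines $\ell\ne\ell'$. Then $a,b,b'$ are linearly independent, and $F+F'\subset E_a$. The set $D=(F+F')\setminus(E_b\cup E_{b'})$ depends only on $v$ and $v'$.

Suppose $D=\emptyset$. Then $F+F'\subset E_\ell\cup E_{\ell'}$, and its boundary is $\mathsf t+\mathsf t'$. By $(*)$ it is a single path $\mathsf t\,\mathsf b\,\mathsf t'$. So both triples belong to one block.

Suppose $D\neq\emptyset$, and fix an edge of $D$. Since $D\subset E_a$, the label $a$ is one of the three labels of the triple node on that edge. It remains to show that $a$ determines the hinge. Let a second hinge with label $a$ have edge sets $\bar F,\bar F'$. Then $F+\bar F\subset E_b$, and also
\[
F+\bar F=(F+F')+(F'+\bar F')+(\bar F'+\bar F)\subset E_a\cup E_{b'} .
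\]
Hence $F+\bar F\subset E_\ell\cup E_{\ell''}$, where $\ell''=\{b,b',b+b'\}\ne\ell$. Its boundary contains only triple nodes with label line $\ell$. By $(*)$ we get $F=\bar F$, so the two hinges coincide.
\end{proof}

A point of this system lies in a very large number of blocks. Even so, the operator norm is governed by one block at a time.

\begin{lemma}\label{lem:local}
Fix $K$ and $\delta>0$, and let $Q$ be sufficiently large. Consider a system as in Lemma~\ref{lem:system}, a function $\phi:\mathfrak T\to[-1,1]$, and a block $B_0$. Put $\Lambda=\max_B\|[\phi1_B]\|$. Then every unit vector $\bm x$ satisfies
\[
\big|[\phi](\bm x)-[\phi1_{B_0}](\bm x)\big|\le\Lambda\|\bm x-\bm x_{B_0}\|^3+\delta .
\]
\end{lemma}

\begin{proof}
We start with two estimates for nonnegative vectors of norm at most one. By (P4) and Cauchy--Schwarz,
\begin{equation}\label{eq:E1}
[1_{\mathfrak T}](\bm x,\bm y,\bm z)\le Q^{-1/2}\sum_a\|\bm x^a\| .
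\end{equation}
For $\mathfrak S\subset\mathfrak T$, let $h_{\mathfrak S}(v,v')$ count the hinges of $(v,v')$ whose two triples lie in $\mathfrak S$. Put $H_{\mathfrak S}(\bm y)=Q^{-1}\sum_{v,v'}h_{\mathfrak S}(v,v')y_v^2y_{v'}^2$. Then
\begin{equation}\label{eq:E2}
[1_{\mathfrak S}](\bm x,\bm y,\bm z)^2\le\frac1Q\sum_w\Big(\sum_{(v,u):\{w,v,u\}\in\mathfrak S}y_vz_u\Big)^2\le\frac2Q+\sqrt{H_{\mathfrak S}(\bm y)H_{\mathfrak S}(\bm z)} .
\end{equation}
To obtain the second inequality, expand the square. By (P4), the pairs of triples with equal label lines contribute at most $Q^{-1}\sum_{\{b,c\}}(\|\bm y^b\|\|\bm z^c\|+\|\bm y^c\|\|\bm z^b\|)^2\le2/Q$. In every other term $y_vz_uy_{v'}z_{u'}$, the point $w$ is a hinge of both $(v,v')$ and $(u,u')$. We apply Cauchy--Schwarz to the factors $y_vy_{v'}$ and $z_uz_{u'}$. (This regrouping is a standard device for 3-way tensors; see, e.g., \cite{GM}.)

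Write $v\sim v'$ if $v\neq v'$ lie in a common triple. Two distinct points lie in at most $K$ blocks. So (P5) gives $h_{\mathfrak T}\le KQ$ always, and $h_{\mathfrak T}(v,v')\le3$ unless $v\sim v'$.

Let $\psi=\phi-\phi1_{B_0}$, and fix a small $\xi>0$. We set coordinates of $\bm x$ to zero in three stages. Deleting a part $\bm y$ changes $[\psi](\bm x)$ by at most $3[1_{\mathfrak T}](|\bm y|,|\bm x|,|\bm x|)$. Below, $o(1)$ refers to $Q\to\infty$.

\emph{Heavy labels.} Delete every $\bm x^a$ with $\|\bm x^a\|^2>Q^{-1/2}$. By \eqref{eq:E1}, this costs at most $3Q^{-1/4}$.

\emph{Small coordinates.} Delete the part $\bm y$ formed by the remaining coordinates with $x_v^2\le\xi/Q$. If $v',v''$ have different labels, each of their common neighbors is a hinge or has the sum of their labels as its label. The total weight $\sum y_v^2$ of these common neighbors is then at most $K\xi+Q^{-1/2}$. The pairs with equal labels have $\sum y_{v'}^2y_{v''}^2\le Q^{-1/2}$. Therefore
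\[
\Big(\sum_{v\sim v'}y_v^2y_{v'}^2\Big)^2\le\sum_{v',v''}y_{v'}^2y_{v''}^2\sum_{v:\,v\sim v',\,v\sim v''}y_v^2\le K\xi+2Q^{-1/2}.
\]
It follows that $H_{\mathfrak T}(\bm y)\le K\sqrt{K\xi}+o(1)$, while $H_{\mathfrak T}(\bm x)\le K$. By \eqref{eq:E2}, this stage costs $O_K(\xi^{1/8})+o(1)$.

\emph{Overlaps.} The support $Y$ of what remains has at most $Q/\xi$ points. Call a block $B$ \emph{rich} if $|B\cap Y|\ge\xi Q$ or $B=B_0$. Blocks pairwise share at most three points, so for large $Q$ there are at most $2\xi^{-2}+1$ rich blocks. Delete the $O(\xi^{-4})$ points that lie in two rich blocks. By \eqref{eq:E1}, this costs $o(1)$. Call the resulting vector $\bm x'$.

Let $\mathfrak S$ consist of the triples inside $Y$ that belong to no rich block. By (P5), $h_{\mathfrak S}\le3+K\xi Q$. So by \eqref{eq:E2} these triples contribute at most $\sqrt{K\xi}+o(1)$ to $|[\psi](\bm x')|$. The other triples contribute $\sum_B[\phi1_B](\bm x'_B)$, where $B$ runs over the rich blocks other than $B_0$. The vectors $\bm x_B'$ have disjoint supports outside $B_0$, so this sum is at most $\Lambda\|\bm x-\bm x_{B_0}\|^3$ in absolute value. Choose $\xi$ small, and then $Q$ large.
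\end{proof}

\subsection{Approximate simulation}\label{sec:approx}
For a block $B$ and a character $\chi$ of $\F_2^s$, define $\bm v_{B,\chi}=Q^{-1/2}\sum_{a\in P}\chi(a)\bm e_{B(a)}$. Orthogonality of characters gives
\begin{equation}\label{eq:simplex}
\begin{gathered}
\ip{\bm v_{B,\chi}}{\bm v_{B,\chi'}}=\delta_{\chi\chi'}-1/Q,\qquad\sum_\chi\bm v_{B,\chi}=\bm0,\\
\sum_\chi\ip{\bm v_{B,\chi}}{\bm x}^2=\|\bm x_B\|^2,\qquad\sum_\chi\bm v_{B,\chi}\cube=[1_B].
\end{gathered}
\end{equation}
In particular, $\|\sum_\chi a_\chi\bm v_{B,\chi}\cube\|\le\max_\chi|a_\chi|$.

Take blocks that pairwise share at most one point, and give each block a sign. List the signed vectors $\pm\bm v_{B,\chi}$, one block after another. We call such a list a \emph{$Q$-family}.

\begin{proposition}\label{prop:approx}
Let $G$ be a $K\times K$ sign correlation matrix, and let $\delta>0$. For all sufficiently large $Q=2^s$ there are $Q$-families $(\bm v_{t,i})_{i\in[N_0]}$, $t\in[K]$, in a common space, such that $|\ip{\bm v_{t,i}}{\bm v_{t',i'}}|\le3/Q$ for $(t,i)\neq(t',i')$ and the following holds. For $\bm c\in\R^K$, $\mu\in\R$, $t\in[K]$ and $k\in[N_0]$, put
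\[
\mc A_{\bm c}=\sum_{t'}c_{t'}\sum_i\bm v_{t',i}\cube,\qquad\mc D=\mc A_{\bm c}-\mu\sum_{i<k}\bm v_{t,i}\cube,\qquad w=\|\bm c\|_1+|\mu| .
\]
Then
\[
|\mc D(\bm v_{t,k})-(G\bm c)_t|\le\delta w,\qquad\|\mc D\|\le\max\{\|G\bm c\|_\infty,\|G(\bm c-\mu\bm e_t)\|_\infty\}+\delta w .
\]
\end{proposition}

\begin{proof}
By homogeneity, assume $w=1$. After changing the entries of $G$ by at most $\delta/4$, we may assume that $\bm\sigma$ is defined on a finite uniform probability space $\Omega_0$. Fix an integer $L\ge4/\delta$. Let $\Omega=\Omega_0\times[L]^K$, with additional coordinates $\theta_1,\dots,\theta_K$. The level sets of $(\sigma_t,\theta_t)$ form the $t$-th partition, and they all have size $M=|\Omega|/(2L)$.

Apply Lemma~\ref{lem:system} with the coloring of Lemma~\ref{lem:color}. Through the colors, functions on $\Omega$ become functions on $\mathfrak T$. If a block $B$ has part $C$ and $\psi:\Omega\to[-1,1]$, then (P2) gives
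\begin{equation}\label{eq:avg}
\big\|[\psi1_B]-\mathbb E(\psi\mid C)\,[1_B]\big\|=o(1),
\end{equation}
uniformly as $Q\to\infty$.

On a block of class $t$, both $\sigma_t$ and $\theta_t$ are constant. Give the block the sign $\sigma_t$, and list the blocks of the class in nondecreasing order of $\theta_t$. This defines the $t$-th family. The bound on inner products follows from (P3). By (P1) and \eqref{eq:simplex}, the families have equal length, and $\mc A_{\bm c}=[\phi]$ with $\phi=\sum_{t'}c_{t'}\sigma_{t'}$.

Let $B_0$ be the block of $\bm v_{t,k}$, and let $h$ be its value of $\theta_t$. Let $\mathfrak U$ be the set of triples of the earlier blocks of class $t$, and put $\phi'=\phi-\mu\sigma_t1_{\mathfrak U}$. Then $\mc D-[\phi']$ is a tensor on $\R^{B_0}$. Write $\Lambda_0$ for the maximum in the statement. Since the signs have mean zero, $\mathbb E(\sigma_{t''}\mid\sigma_{t'},\theta_{t'})=G_{t't''}\sigma_{t'}$ for all $t',t''$.

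If $B$ has class $t$, then by \eqref{eq:avg} the tensor $[\phi'1_B]$ is within $o(1)$ of $\sigma_t(G\bm c)_t[1_B]$ or of $\sigma_t((G\bm c)_t-\mu)[1_B]$.

If $B$ has class $t'\ne t$, compare $\phi'$ with $\psi=\phi-\mu\sigma_t1_{\theta_t<h}$. The conditional mean of $\psi$ is $\pm((G\bm c)_{t'}-\frac{h-1}L\mu G_{t't})$, which has absolute value at most $\Lambda_0$. Also $|\phi'-\psi|\le1_{\theta_t=h}$, so $\|[(\phi'-\psi)1_B]\|\le\|[1_{\theta_t=h}1_B]\|\le1/L+o(1)$.

In both cases $\|[\phi'1_B]\|\le\Lambda_0+1/L+o(1)$.

Finally, the restriction of $\mc D$ to $\R^{B_0}$ is within $o(1)$ of $\sum_ia_i\bm v_{t,i}\cube$. The sum runs over the vectors of $B_0$, with $a_i=(G\bm c)_t-\mu$ for $i<k$ and $a_i=(G\bm c)_t$ for $i\ge k$. By \eqref{eq:simplex}, this restriction has norm at most $\Lambda_0+o(1)$, and its value at $\bm v_{t,k}$ is $(G\bm c)_t+o(1)$. Lemma~\ref{lem:local}, applied to $\phi'$, now gives for unit $\bm x$
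\[
\mc D(\bm x)\le(\Lambda_0+1/L)\big(\|\bm x_{B_0}\|^3+\|\bm x-\bm x_{B_0}\|^3\big)+o(1)\le\Lambda_0+1/L+o(1).\qedhere
\]
\end{proof}

\subsection{From approximate to exact greedy steps}\label{sec:exact}
Proposition~\ref{prop:approx} only makes the intended vectors nearly optimal. The exact maximizers could be different, and over the $N_0\gg1/\delta$ steps the differences could accumulate. The next result removes this difficulty, with a tolerance that depends neither on the number of steps nor on the dimension.

The idea is to give each vector a small component in a new direction. These components are almost orthogonal, so they isolate the maximizers, as happens for SOD tensors. We also give consecutive components a slight negative correlation. Each subtraction then raises the value of the next vector above all the others.

\begin{proposition}\label{prop:exact}
For every $\eta>0$ there is $\delta>0$ with the following property. Let $\bm v_1,\dots,\bm v_N$ be a $Q$-family in a Euclidean space $V\supset\R^X$, with $Q\ge1/\delta$. Let $\mc A$ be a tensor on $V$, put $\mc A_k=\mc A-\sum_{i<k}\bm v_i\cube$, and suppose that
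\[
\|\mc A_k\|\le1+\delta,\qquad\mc A_k(\bm v_k)\ge1-\delta\qquad(k\in[N]).
\]
Let $W=\R^N$. Then there are vectors $\bm u_i=\bm v_i+\bm p_i$ with $\bm p_i\in W$, and a tensor $\mc J$ on $V\oplus W$, such that the following hold for $\mc E:=\mc J+\sum_i(\bm u_i\cube-\bm v_i\cube)$.
\begin{enumerate}
\item[(a)] $\|\bm p_i\|\le\eta$, $\|\mc E\|\le\eta$ and $\|\mc E\|_*\le\eta N$. Also $|\mc J(\bm x+\bm y)|\le\eta\|\bm y\|^2$ for $\bm x\in V$ and $\bm y\in W$ with $\|\bm x+\bm y\|\le1$.
\item[(b)] For each $k\in[N]$, the unique best rank-one approximation of $\mc B_k:=\mc A+\mc E-\sum_{i<k}\bm u_i\cube$ is $\bm u_k\cube$.
\end{enumerate}
\end{proposition}

\begin{proof}
We choose $\rho>0$ small in terms of $\eta$, then $\kappa>0$ small in terms of $\rho$, and then $\delta$ small in terms of $\kappa$. Constants in $O(\cdot)$ are absolute, and those in $O_\rho(\cdot)$ depend only on $\rho$.

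\emph{Step 1: the vectors.} The blocks divide $[N]$ into intervals of length $Q$. Let $\Pi$ be the projection on $W$ that subtracts the mean on each of these intervals. Let $S$ be the shift, with $S\bm e_i=\bm e_{i+1}$ and $S\bm e_N=\bm0$. Put $U=I-\kappa S$ and $\bm p_i=\rho U\Pi\bm e_i$.

Then $\ip{\bm p_i}{\bm p_l}=\rho^2(U^\top U)_{il}+O(1/Q)$. This inner product is exactly zero unless the blocks of $i$ and $l$ are equal or consecutive. Hence
\begin{equation}\label{eq:overlap}
\ip{\bm u_i}{\bm u_l}=-\kappa\rho^2\,1_{|i-l|=1}+O(1/Q)\qquad(i\neq l).
\end{equation}
With $\beta=\sqrt{1+\rho^2}$, we also have $\|\bm u_l\|=\beta+O(\kappa)$, and $\|\bm u_l\|\le\|\bm u_k\|+O(1/Q)$ for $k<l$.

For every interval $I\subset[N]$ that does not contain $l$, we claim that
\begin{equation}\label{eq:cancel}
\sum_{i\in I}\ip{\bm u_i}{\bm u_l}^2\bm u_i=\kappa^2\rho^4\!\!\sum_{i\in I,\,|i-l|=1}\!\!\bm u_i+O(1/Q),\qquad\sum_{i\in I}\ip{\bm v_i}{\bm v_l}^2\bm v_i=O(1/Q).
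\end{equation}
Consider a block that is contained in $I$ and is neither the block of $l$ nor next to it in the list. It shares at most one point with the block of $l$. So $\ip{\bm u_i}{\bm u_l}^2=\ip{\bm v_i}{\bm v_l}^2$ is constant on it. Since its vectors $\bm u_i$ and $\bm v_i$ both sum to zero, it contributes nothing. At most five other blocks meet $I$. Apart from $i=l\pm1$ in the first sum, each of their terms is $O(Q^{-2})$. This proves \eqref{eq:cancel}.

\emph{Step 2: exact stationarity.} The vector $\mc A_l(\bm v_l,\bm v_l,\cdot)$ has norm at most $1+\delta$, and its inner product with $\bm v_l$ is at least $1-\delta$. It therefore equals $\bm v_l+O(\sqrt\delta)$. By \eqref{eq:cancel}, $\mc A_{N+1}(\bm v_l,\bm v_l,\cdot)=O(\sqrt\delta)$, and so
\[
\bm g_l:=\Big(\mc A_{N+1}+\sum_{i>l}\bm u_i\cube\Big)(\bm u_l,\bm u_l,\cdot)\quad\text{satisfies}\quad\|\bm g_l\|\le\kappa^2 .
\]
We choose $\mc J$ so that $\mc J(\bm u_l,\bm u_l,\cdot)=-\bm g_l$ for all $l$. Let $\bm f_i=U^{-\top}\bm e_i\in W$, so that $\ip{\bm f_i}{\bm u_l}=\rho\Pi_{il}$. We look for $\mc J$ in the form $\mc J(\bm w)=\sum_i\ip{\bm h_i}{\bm w}\ip{\bm f_i}{\bm w}^2$ with $\bm h_i\in V\oplus W$. The equations become
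\[
\sum_i\big(\rho^2\Pi_{il}^2\,\bm h_i+2\rho\Pi_{il}\ip{\bm h_i}{\bm u_l}\bm f_i\big)=-3\bm g_l\qquad(l\in[N]).
\]
Since $\|U^{-1}\|\le2$, the terms with $i\ne l$ sum to a vector of norm $O(Q^{-1/2})\max_i\|\bm h_i\|$. Put $\rho'=\rho(1-1/Q)$. The term $i=l$ is the map $\bm h\mapsto\rho'^2\bm h+2\rho'\ip{\bm h}{\bm u_l}\bm f_l$. Its inverse is $\bm g\mapsto\rho'^{-2}(\bm g-\frac2{3\rho'}\ip{\bm g}{\bm u_l}\bm f_l)$, which has norm $O_\rho(1)$. A Neumann series in the norm $\max_i\|\bm h_i\|$ thus gives a solution with $\max_i\|\bm h_i\|=O_\rho(\kappa^2)$.

Consequently $|\mc J(\bm x+\bm y)|\le O_\rho(\kappa^2)\|\bm y\|^2$ on the unit ball, and $\|\mc E\|_*\le(O(\rho)+O_\rho(\kappa^2))N$. Since $\mc B_k=\mc A_{N+1}+\mc J+\sum_{i\ge k}\bm u_i\cube$, the choice of $\mc J$ and \eqref{eq:cancel} give
\begin{equation}\label{eq:grad}
\begin{aligned}
\mc B_k(\bm u_k,\bm u_k,\cdot)&=\|\bm u_k\|^4\bm u_k,\\
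\mc B_k(\bm u_l,\bm u_l,\cdot)&=\|\bm u_l\|^4\bm u_l+\kappa^2\rho^4\bm u_{l-1}+O(1/Q)\qquad(l>k).
\end{aligned}
\end{equation}
Put $\bar{\bm u}_l=\bm u_l/\|\bm u_l\|$. Then $\mc B_k(\bar{\bm u}_l)=\beta^3+O(\kappa)$ for $l\ge k$. More precisely, by \eqref{eq:overlap},
\begin{equation}\label{eq:clock}
\mc B_k(\bar{\bm u}_k)=\|\bm u_k\|^3,\qquad\mc B_k(\bar{\bm u}_l)\le\|\bm u_k\|^3-\kappa^3\rho^6/2\quad(l>k).
\end{equation}

\emph{Step 3: all maximizers are near the $\bar{\bm u}_l$.} Let $\bm w=\bm x+\bm y$ be a unit vector, and put $a=\|\bm x\|$ and $b=\|\bm y\|$. Let $\bm z=\Pi U^\top\bm y/(1+\kappa)$. Then $\|\bm z\|\le b$ and $\ip{\bm p_i}{\bm y}=\rho(1+\kappa)z_i$.

For $i$ in the block $B$, write $\ip{\bm v_i}{\bm x}^2=m_i+\|\bm x_B\|^2/Q$. By Parseval's identity and Cauchy--Schwarz, the sum of $m_i^2$ over this block equals
\[
\frac1Q\sum_{d\in P}\Big(\sum_{d'+d''=d}x_{B(d')}x_{B(d'')}\Big)^2\le\sum_{v\ne v'\in B}x_v^2x_{v'}^2 .
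\]
No two blocks of the family share two points, so $\sum_im_i^2\le a^4$. The $z_i$ sum to zero on each block. Hence, in a sum over $i\ge k$, the terms $z_i\|\bm x_B\|^2/Q$ cancel except in the block of $k$. This gives
\[
\Big|\sum_{i\ge k}z_i\ip{\bm v_i}{\bm x}^2\Big|\le ba^2+Q^{-1/2}.
\]
Expanding the cubes, we obtain
\[
\mc B_k(\bm w)=\mc A_k(\bm x)+\sum_{i\ge k}\big(3\rho z_i\ip{\bm v_i}{\bm x}^2+3\rho^2z_i^2\ip{\bm v_i}{\bm x}+\rho^3z_i^3\big)+O_\rho(\kappa).
\]
For $k=1$ this shows that $\|\mc E\|=O(\rho)+O_\rho(\kappa)$, which completes (a).

Now let $l\ge k$ maximize $z_l$. The same expansion gives $\mc B_k(\bm w)\le\beta^3-\Delta+O_\rho(\kappa)$, where
\[
\Delta=\big(\beta^3-(a+\rho b)^3\big)+3\rho^2z_l^2\big(a-\ip{\bm v_l}{\bm x}\big)+\rho^3b^2\big(b-\max\{z_l,0\}\big).
\]
We compare $\Delta$ with
\[
\Delta'=(\beta-a-\rho b)+\big(a-\ip{\bm v_l}{\bm x}\big)+\rho(b-z_l)=\beta\big(1-\ip{\bar{\bm u}_l}{\bm w}\big)+O(\kappa).
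\]
Both are sums of three nonnegative terms. If $\Delta$ is below a threshold that depends only on $\rho$, then its first term forces $b\ge\rho/2$, and its third term forces $z_l\ge\rho/4$. In that case $\Delta\ge c\Delta'$ term by term, for some $c=c(\rho)>0$. Above the threshold the same holds after decreasing $c$, because $\Delta'\le2\beta$. Therefore
\begin{equation}\label{eq:growth}
\mc B_k(\bm w)\le\beta^3-c\Big(1-\max_{l\ge k}\ip{\bar{\bm u}_l}{\bm w}\Big)+O_\rho(\kappa).
\end{equation}

\emph{Step 4: comparison.} Fix $l\ge k$ and a unit vector $\bm h\perp\bar{\bm u}_l$. Let $\varphi(t)=\mc B_k(\bar{\bm u}_l\cos t+\bm h\sin t)$. Since $\|\mc B_k\|\le2$, we have $|\varphi'''|=O(1)$. Fix $t_0>0$ small in terms of $c$, independently of $\kappa$. For $|t|\le t_0$, the maximum in \eqref{eq:growth} is attained at our index $l$, by \eqref{eq:overlap}. Hence
\[
\varphi(t_0)+\varphi(-t_0)-2\varphi(0)\le-2c(1-\cos t_0)+O_\rho(\kappa).
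\]
For small $\kappa$, Taylor's theorem gives first $\varphi''(0)\le-c/2$, and then
\[
\varphi(t)\le\varphi(0)+\varphi'(0)t-ct^2/8\qquad(|t|\le t_0).
\]
By \eqref{eq:growth}, every maximizer of $\mc B_k$ lies within angle $t_0$ of some $\bar{\bm u}_l$ with $l\ge k$. If $l>k$, then $\varphi'(0)=O(\kappa^2)$ by \eqref{eq:grad}. So \eqref{eq:clock} gives
\[
\varphi(t)\le\|\bm u_k\|^3-\kappa^3\rho^6/2+O_\rho(\kappa^4)<\|\bm u_k\|^3 .
\]
If $l=k$, then $\varphi'(0)=0$, and $\varphi(t)<\varphi(0)=\|\bm u_k\|^3$ for $0<|t|\le t_0$. Thus $\bar{\bm u}_k$ is the only maximizer, and its value is $\|\bm u_k\|^3$. This proves (b).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:rate}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:signs} with $\eta/2$ in place of $\eta$. Let $\eta_0>0$ be small, and in particular less than $\min_t\mu_t/4$. Choose $\eta_1,\dots,\eta_{mq}\le\eta_0$ in this order, and let $\delta_t\le\eta_0$ be a tolerance that Proposition~\ref{prop:exact} provides for $\eta_t$. We make the $\eta_t$ decrease so fast that
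\[
\sum_t\mu_t\eta_t\le\eta_0,\qquad\sum_{t'>t}\mu_{t'}\eta_{t'}\le\mu_t\delta_t/2\quad\text{for all }t.
\]
Next apply Proposition~\ref{prop:approx}. Take $\delta\le\eta_0$ so small, and $Q$ so large, that $\delta(\|\bm c_{t-1}\|_1+\mu_t)\le\mu_t\delta_t/2$ and $Q\ge1/\delta_t$ for all $t\in[mq]$.

We construct tensors $\mc E_t$ backwards, for $t=mq,\dots,1$. Suppose that the later ones are defined. On $V_t=\R^X\oplus W_{t+1}\oplus\dots\oplus W_{mq}$, put
\[
\mc D_t=\mc A_{\bm c_{t-1}}+\sum_{t'>t}\mu_{t'}\mc E_{t'} .
\]
By \eqref{eq:signrun} and Proposition~\ref{prop:approx}, the tensor $\mc D_t/\mu_t$ and the $t$-th family satisfy the hypotheses of Proposition~\ref{prop:exact} with tolerance $\delta_t$. We obtain a space $W_t$, vectors $\bm u_{t,i}$, and tensors $\mc J_t$ and $\mc E_t$. Finally, set
\[
\mc T=\mc A_{\bm c_0}+\sum_t\mu_t\mc E_t,\qquad N=qN_0 .
\]

We show by induction on $t$ that
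\[
\mc T_{(t-1)N_0}=\mc D_t+\mu_t\mc E_t+\sum_{t'<t}\mu_{t'}\mc J_{t'},
\]
and that the next $N_0$ iterations subtract $\mu_t\bm u_{t,1}\cube,\dots,\mu_t\bm u_{t,N_0}\cube$ in this order. The formula holds for $t=1$. Suppose that the first $k-1$ of these terms have been subtracted. The residual is then $\mu_t\mc B_k+\sum_{t'<t}\mu_{t'}\mc J_{t'}$, where $\mc B_k$ is as in Proposition~\ref{prop:exact} and $\|\mc B_k\|\ge1/2$.

Write a unit vector as $\bm x+\bm y$, with $\bm x\in V_t\oplus W_t$ and $\bm y\in W_1\oplus\dots\oplus W_{t-1}$. The value of the residual there is at most $\mu_t\|\mc B_k\|(1-\|\bm y\|^2)+\eta_0\|\bm y\|^2$. So every maximizer has $\bm y=\bm0$, and there the $\mc J_{t'}$ vanish. By Proposition~\ref{prop:exact}(b), the unique best rank-one approximation is $\mu_t\bm u_{t,k}\cube$. After all $N_0$ subtractions, $\mc D_t+\mu_t\mc E_t$ has become $\mc A_{\bm c_t}+\sum_{t'>t}\mu_{t'}\mc E_{t'}+\mu_t\mc J_t$. This completes the induction.

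The weights are $\mu_t\|\bm u_{t,i}\|^3=\mu_t(1+O(\eta_0))$. Distinct vectors $\bm u_{t,i}$ have inner products of absolute value at most $3/Q+\eta_0^2$. For small $\eta_0$, this gives (ii) and (iii).

For (i), note that $\mc T-\mc A_{\bm c_0}$ has operator norm at most $\eta_0$ and nuclear norm at most $\eta_0N_0$. Its Frobenius norm is therefore at most $\eta_0\sqrt{N_0}$. Also $\|\mc A_{\bm c_0}\|_*\le N_0\|\bm c_0\|_1$. Proposition~\ref{prop:approx} with $\mu=0$ gives
\[
\|\mc A_{\bm c_0}\|_F^2=\sum_t(\bm c_0)_t\sum_i\mc A_{\bm c_0}(\bm v_{t,i})=N_0\big(\bm c_0^\top G\bm c_0+O(\delta\|\bm c_0\|_1^2)\big).
\]
For small $\eta_0$, (i) now follows from Lemma~\ref{lem:signs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Since $2+4/\gamma=1/\alpha$, the upper bound follows from Proposition~\ref{prop:upper} by letting $g\uparrow\gamma$.

For the lower bound, fix $\alpha'$ and $f$ as in Theorem~\ref{thm:KS}, and let $b$ be as in Theorem~\ref{thm:main}. For small $\eps$, let $m$ be the largest index with $\|f_m\|\ge2\eps\|f\|$. Then $m\ge c\,\eps^{-1/\alpha'}$, where $c>0$ does not depend on $\eps$. Apply Theorem~\ref{thm:main} to the first $m$ steps. If $\eta$ is small enough, then (i), (ii) and \eqref{eq:energy} give
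\[
\|\mc T_{mN}\|_F>\eps\|\mc T\|_F,\qquad r(\mc T)\le2Nb^2/\|f\|^2 .
\]
Hence $\Phi(\eps)\ge m\|f\|^2/(2b^2)\ge c'\eps^{-1/\alpha'}$. Letting $\alpha'\downarrow\alpha$ completes the proof.
\end{proof}

\section{Conclusion}
We have shown that exact greedy deflation of symmetric 3-way tensors simulates, up to repetition of steps and arbitrarily small errors, every monotone run of matching pursuit on a finite combination of atoms. In particular, its worst-case iteration count relative to $r(\mc T)$ has the same exponent as for the worst dictionary. This is so even when the selected vectors are almost orthogonal, so the accurate behavior seen near SOD tensors does not follow from near-orthogonality of the output. Refitting the coefficients restores the exponent $2$ \cite{DT}.

Our construction has two limitations, which suggest the following questions.

\begin{question}
The integers $n$ and $N$ in Theorem~\ref{thm:main} are very large. For this reason Theorem~\ref{thm:rate} does not determine the decay of $\|\mc T_k\|_F/\|\mc T\|_*$ in terms of $k$ alone. Can its lower bound be attained in dimension polynomial in $1/\eps$?
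\end{question}

\begin{question}
Lemma~\ref{lem:local} uses the fact that two points determine a triple. Does Theorem~\ref{thm:main} hold for symmetric deflation of every order $p\ge4$?
\end{question}

\appendix
\section{Proof of Proposition \ref{prop:upper}}
As in \cite{KT,Sil}, we compare the residuals at two different times. Put $a_k=\|\mc T_k\|_F^2$ and $b_k=\|\mc T\|_*+\sum_{i\le k}\hat\lambda_i$, so that $\|\mc T_k\|_*\le b_k$. For $l\ge k$,
\begin{equation}\label{eq:two}
a_k=\ip{\mc T_k}{\mc T_l}+\sum_{k<i\le l}\hat\lambda_i\mc T_k(\hat{\bm v}_i)\le\hat\lambda_{l+1}b_k+\hat\lambda_{k+1}(b_l-b_k).
\end{equation}
In finite dimension the operator and Frobenius norms are equivalent. So $a_k$ decays geometrically, and $b_\infty=\lim b_k$ is finite.

Let $a(b)$ interpolate the points $(b_k,a_k)$ linearly, and let $\lambda(b)=\hat\lambda_{k+1}$ on $[b_k,b_{k+1})$. Set both functions to zero for $b\ge b_\infty$. By \eqref{eq:energy}, $a'=-\lambda$ almost everywhere. For $b_0\le b\le b'$, inequality \eqref{eq:two} gives
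\[
a(b)\le\lambda(b')\,b+\lambda(b)(b'-b).
\]
(If $b'\ge b_\infty$, let $l\to\infty$.) Take $b'=\varrho b$ with $\varrho=(1+\gamma)^{1/(2+\gamma)}$. Multiply by $b^{g-1}$ and integrate from $b_0$ to $\infty$. With $I=\int_{b_0}^\infty a(b)b^{g-1}\,db$, integration by parts yields
\[
I\le(\varrho^{-1-g}+\varrho-1)\int_{b_0}^\infty b^g\lambda(b)\,db=(\varrho^{-1-g}+\varrho-1)(a_0b_0^g+gI).
\]
The function $g\mapsto g(\varrho^{-1-g}+\varrho-1)$ equals $1$ at $g=\gamma$, by \eqref{eq:alpha}. It is strictly increasing on $[0,\gamma]$, because $\gamma\log\varrho<1$. So for $g<\gamma$ we get $I=O_g(a_0b_0^g)$. Since $a$ is nonincreasing,
\[
a_kb_k^g\le a_0b_0^g+gI=O_g(a_0b_0^g).
\]

Let $u_k=a_k/a_0$. The case $l=k$ of \eqref{eq:two} says that $\hat\lambda_{k+1}\ge a_k/b_k$. Hence, for some $c_g>0$,
\[
u_k-u_{k+1}\ge\frac{a_k^2}{a_0b_k^2}\ge\frac{c_g}{r(\mc T)}\,u_k^{2+2/g}.
\]
By convexity, $u_k^{-(1+2/g)}$ increases by at least $c_g/r(\mc T)$ in each iteration that leaves a nonzero residual. If $u_k>\eps^2$, it follows that $c_gk/r(\mc T)\le\eps^{-(2+4/g)}$. \qed

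\begin{thebibliography}{99}\small
\bibitem{AY} A. Auddy and M. Yuan, \emph{Perturbation bounds for (nearly) orthogonally decomposable tensors}, arXiv:2007.09024.
\bibitem{Ban} S. Banach, \emph{\"Uber homogene Polynome in $(L^2)$}, Studia Math., 7 (1938).
\bibitem{BNR} J. Bri\"et, A. Naor, and O. Regev, \emph{Locally decodable codes and the failure of cotype for projective tensor products}, arXiv:1208.0539.
\bibitem{CFI} J.-Y. Cai, M. F\"urer, and N. Immerman, \emph{An optimal lower bound on the number of variables for graph identification}, Combinatorica, 12 (1992).
\bibitem{Cot} \emph{Cotype of triple projective tensor products of Hilbert spaces}, preprint, arXiv:2612.23743, 2026.
\bibitem{DT} R. A. DeVore and V. N. Temlyakov, \emph{Some remarks on greedy algorithms}, Adv. Comput. Math., 5 (1996).
\bibitem{GM} R. Ge and T. Ma, \emph{Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms}, in APPROX/RANDOM, 2015.
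\bibitem{KS} J. M. Klusowski and J. W. Siegel, \emph{Sharp convergence rates for matching pursuit}, arXiv:2307.07679.
\bibitem{Kol} T. G. Kolda, \emph{Orthogonal tensor decompositions}, SIAM J. Matrix Anal. Appl., 23 (2001).
\bibitem{KT} S. V. Konyagin and V. N. Temlyakov, \emph{Rate of convergence of pure greedy algorithm}, East J. Approx., 5 (1999).
\bibitem{LLM} C. Le Bris, T. Leli\`evre, and Y. Maday, \emph{Results and questions on a nonlinear approximation approach for solving high-dimensional partial differential equations}, Constr. Approx., 30 (2009).
\bibitem{Liv} E. D. Livshits, \emph{Lower bounds for the rate of convergence of greedy algorithms}, Izv. Math., 73 (2009).
\bibitem{MZ} S. G. Mallat and Z. Zhang, \emph{Matching pursuits with time-frequency dictionaries}, IEEE Trans. Signal Process., 41 (1993).
\bibitem{MHG15} C. Mu, D. Hsu, and D. Goldfarb, \emph{Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors}, SIAM J. Matrix Anal. Appl., 36 (2015).
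\bibitem{MHG17} C. Mu, D. Hsu, and D. Goldfarb, \emph{Greedy approaches to symmetric orthogonal tensor decomposition}, arXiv:1706.01169.
\bibitem{Ott} M. Otto, \emph{Highly acyclic groups, hypergraph covers, and the guarded fragment}, J. ACM, 59 (2012).
\bibitem{Sil} A. V. Sil'nichenko, \emph{Rate of convergence of greedy algorithms}, Math. Notes, 76 (2004).
\bibitem{SC} A. Stegeman and P. Comon, \emph{Subtracting a best rank-1 approximation may increase tensor rank}, Linear Algebra Appl., 433 (2010).
\bibitem{Tem} V. N. Temlyakov, \emph{On the rate of convergence of greedy algorithms}, arXiv:2304.06423.
\bibitem{ZG} T. Zhang and G. H. Golub, \emph{Rank-one approximation to high order tensors}, SIAM J. Matrix Anal. Appl., 23 (2001).
\end{thebibliography}

\end{document}
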